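# The Magnitude of an $\ell_1$ Spectral Estimate Is Robust for Every Signal

Claude

*Autonomous unpublished manuscript*

**Abstract—**Error bounds for $\ell_1$ spectral estimation have required the spectrum to consist of separated lines, to be non-negative, or to admit a non-degenerate dual certificate. We show that robustness of the magnitude requires none of this. For $N$ consecutive samples of any complex signal, a perturbation of relative size $\Delta$ in the atomic norm moves the normalized magnitude of the $\ell_1$ solution by $O(\sqrt\Delta+1/N)$ in transportation distance, with an absolute constant. A grid of $K$ frequencies adds a term of order $N/K$. All three terms are sharp.

We give two applications. For a sum of $L$ sinusoids, exact recovery implies robust recovery on the scale $1/N$, with a bound that depends on neither $N$ nor the separation. For a stationary Gaussian process, the suitably scaled magnitude of the basis pursuit solution converges almost surely to the square root of the spectral density.

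**Index Terms—**Spectral estimation, basis pursuit, optimal mass transport, robustness, super-resolution.

## I. INTRODUCTION

Suppose that $N\ge2$ consecutive samples of a signal are observed in noise,
$$y=Ax_{\rm true}+w,\qquad Ax=\int_{\mathbb T}a(\theta)\,dx(\theta),\qquad a(\theta)=\tfrac1{\sqrt N}\big(1,e^{i\theta},\dots,e^{i(N-1)\theta}\big)^T. \tag{1}$$
Here $x_{\rm true}$ is a complex measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, so that $L$ sinusoids correspond to $L$ point masses. Sparse methods select a measure $x_{\rm est}$ of least $\ell_1$ norm among those that fit the data, and report the magnitude $|x_{\rm est}|$ as the spectrum.

Karlsson and Ning [1] observed that such estimates cannot be robust in the $\ell_2$ norm, since neighboring atoms are almost parallel. They proposed to discard the phase and to measure the error in the magnitude by mass transport, and they bounded this error for sparse and separated spectra. However, the same methods are routinely applied to clustered lines and to continuous spectra. This leaves a basic question. Is the magnitude a robust function of the data *whatever the data are*, uniformly in $N$?

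We prove that it is. If $x_0,x_1$ are any two $\ell_1$ solutions on a uniform grid of $K\le\infty$ points, and $M$ is the sum of their norms, then the transportation distance between $|x_0|$ and $|x_1|$ is at most
$$CM\left(\sqrt{\frac{\|Ax_1-Ax_0\|_*}{M}}+\frac1N+\frac NK\right).$$
Here $\|\cdot\|_*$ is the atomic norm and $C$ is an absolute constant.

Section II reviews the methods and earlier work, Section III treats a motivating example, and Section IV recalls the transportation distances. Section V contains the main theorem and shows that it is sharp. Sections VI and VII deal with spectral lines and with stationary processes, respectively.

Throughout, $n=N-1$, $z=e^{i\theta}$, and $\mathcal P_n$ is the space of polynomials in $z$ of degree at most $n$. The total variation of a measure is $\|x\|_1$, its Fourier coefficients are $\hat x(k)=\int z^{-k}dx$, and $e(\lambda)$ is the unit mass at $\lambda$. A function $f$ is identified with the measure $f\,d\theta/2\pi$, and norms of functions refer to $d\theta/2\pi$. The letters $C,c$ denote positive absolute constants that may change from line to line.

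## II. $\ell_1$ METHODS AND KNOWN RESULTS

Let $\Omega\subset\mathbb T$ be closed, for instance a grid or the whole circle. Basis pursuit denoising is the problem
$$\min_{\operatorname{supp}x\subset\Omega}\|x\|_1\quad\text{subject to}\quad\|y-Ax\|_2\le\epsilon, \tag{2}$$
and basis pursuit is the case $\epsilon=0$. If $x_{\rm true}$ is supported on $\Omega$ and $\|w\|_2\le\epsilon$, then every solution satisfies
$$\|x_{\rm est}\|_1\le\|x_{\rm true}\|_1,\qquad\|A(x_{\rm est}-x_{\rm true})\|_2\le2\epsilon. \tag{3}$$

The atomic norm [2] is $\|y\|_*=\min\{\|x\|_1:Ax=y\}$, where $x$ ranges over all measures on $\mathbb T$. By duality,
$$\|Ax\|_*=\max\Big\{\operatorname{Re}\int q\,dx:\ q\in\mathcal P_n,\ \|q\|_\infty\le1\Big\}. \tag{4}$$
We call a maximizer a *dual polynomial* for $x$. The function $\xi=\sqrt N\sum_{k=0}^ny_kz^{-k}$ satisfies $A\xi=y$ and $\|\xi\|_2=\sqrt N\|y\|_2$. Hence
$$\|y\|_*\le\sqrt N\|y\|_2,\qquad\Big|\int q\,dx\Big|\le\sqrt N\,\|q\|_2\|Ax\|_2\quad(q\in\mathcal P_n). \tag{5}$$

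Much of the existing theory starts from the following result of Candès and Fernandez-Granda.

**Theorem 1 ([3]):** Let $n\ge256$ be even. If $x$ consists of point masses separated by at least $8\pi/n$, then $x$ is the unique measure of least norm with samples $Ax$.

Under separation, error bounds in noise are given in [4]–[6], and in a partial transport distance in [7]. Support stability holds when the dual certificate is non-degenerate [8], [9]. Separation can be dropped for non-negative measures [10]–[12]. Clusters are treated in [13], with bounds in terms of an interaction coefficient that plays the role of the intercoherence $\mu_\Lambda$ of [1].

For arbitrary data, the structure and uniqueness of the minimizers are described in [14]–[16], following Beurling. We know of no earlier stability estimate that is uniform over all data and all $N$. For separated lines the bounds of [4]–[7] have better rates than ours. Our purpose is to remove the hypotheses.

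## III. MOTIVATING EXAMPLE

Let $x$ have least norm on $\mathbb T$ for its samples, and let $q$ be a dual polynomial. Then $dx=\bar q\,d|x|$ and $|q|=1$ on the support of $x$. Consequently $\int\varphi\,d|x|=\int\varphi q\,dx$. In general $\varphi q\notin\mathcal P_n$, even for $\varphi=\cos\theta$, so this expression involves samples that were never observed.

For $\varphi=\cos\theta$ the missing samples can be avoided. Split $q=q_++q_-$, where
$$q_+=\sum_k\frac kn\,q_kz^k,\qquad q_-=\sum_k\frac{n-k}n\,q_kz^k. \tag{6}$$
Then $g=zq_-+z^{-1}q_+$ belongs to $\mathcal P_n$. On the support of $x$ the function $|q|^2$ is maximal, so its derivative vanishes. This means that $\bar qq_+$ and $\bar qq_-$ are real there, and their sum is one. Therefore
$$\int\cos\theta\,d|x|=\operatorname{Re}\int g\,dx .$$
The right side is a linear functional of the observed samples, and Bernstein's inequality gives $\|g\|_\infty\le2$.

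Thus the first covariance of $|x|$ is tied to the data by optimality alone. To obtain a transportation bound we need a quantitative version of this fact for a number of covariances proportional to $N$.

## IV. TRANSPORTATION DISTANCES

We use the distance of [17], as in [1]. For non-negative measures $\rho_0,\rho_1$, let $T_\beta(\rho_0,\rho_1)$ be the least cost of turning one into the other when moving a unit mass over a distance $d$ costs $\beta d$, and adding or removing it costs $1$. Its dual form is [17], [18]
$$T_\beta(\rho_0,\rho_1)=\sup\Big\{\int\psi\,d(\rho_1-\rho_0):\ \psi\text{ real},\ |\psi|\le1,\ \operatorname{Lip}\psi\le\beta\Big\}. \tag{7}$$
The distance $T_1$ metrizes weak\* convergence, while $T_N$ detects displacements on the scale $1/N$. The cost used in [1] is $1-|a(\theta)^*a(\lambda)|\le N\operatorname{dist}(\theta,\lambda)$, so the distance $\tilde T$ of that paper is at most $T_N$.

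We will use Jackson's theorem in the following form. For every real $k\ge0$ there is a non-negative trigonometric polynomial of mean one and degree at most $k$ whose convolution operator $J_k$ satisfies
$$\|\psi-J_k\psi\|_\infty\le C\operatorname{Lip}\psi/(k+1). \tag{8}$$

## V. WORST CASE BOUNDS FOR ARBITRARY SIGNALS

The following quantity replaces all assumptions on the signal.

**Definition 2:** The *excess* of a measure $x$ is $\delta(x)=\|x\|_1-\|Ax\|_*$, and $x$ is *minimal* if $\delta(x)=0$. A measure on $\Omega$ is *$\Omega$-minimal* if it has least norm among the measures on $\Omega$ with the same samples.

The excess is the mass that noiseless basis pursuit on $\mathbb T$ loses to cancellation. It vanishes whenever $x$ is recovered exactly. Any method that minimizes $\|x\|_1$ plus a function of $Ax$ returns an $\Omega$-minimal measure. This includes (2), the penalized LASSO and the square-root LASSO, with any tuning.

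### A. Bounding the difference of two magnitudes

For two measures $x_0,x_1$, not both zero, put
$$\sigma=|x_1|-|x_0|,\qquad M=\|x_0\|_1+\|x_1\|_1,\qquad F(\zeta)=\int\frac{d\sigma}{z-\zeta}\quad(|\zeta|<1).$$
The idea is to complete a dual polynomial to a polynomial curve on the unit sphere of $\mathbb R^4$. Inside the disc, the analytic continuation of this curve is almost isotropic, so it is almost annihilated by the identity plus a skew-symmetric matrix. This allows us to express $F(\zeta)$ through the observed samples, up to an error of order $|\zeta|^{n/2}$.

**Lemma 3 (Main Lemma):** Let $q\in\mathcal P_n$ with $\|q\|_\infty\le1$, and set
$$\gamma=\sum_{j=0}^1\Big(\|x_j\|_1-\operatorname{Re}\int q\,dx_j\Big).$$
Let $\xi$ be any measure with $A\xi=A(x_1-x_0)$. Then there is a measure $\nu\ge0$ with $\|\nu\|_1\le\sqrt{2\gamma M}$ such that, for all $|\zeta|<1$,
$$|F(\zeta)|\le\int\frac{4\,d\nu+4\,d|\xi|+\sqrt2\,|\zeta|^{n/2}\,d(|x_0|+|x_1|)}{|z-\zeta|}. \tag{9}$$

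*Proof:* See the Appendix. ∎

The next lemma passes from $F$ to test functions. Write $F_r(\theta)=F(re^{i\theta})$.

**Lemma 4:** Let $\varphi$ be a trigonometric polynomial of degree at most $m$, where $m\ge1$, and let $0<r<1$. Then
$$\Big|\int\varphi\,d\sigma\Big|\le|\hat\varphi(0)\hat\sigma(0)|+12\,r^{1-m}\min\big\{\|\varphi\|_\infty\|F_r\|_1,\ \|\varphi\|_1\|F_r\|_\infty\big\}.$$

*Proof:* See the Appendix. ∎

We can now state the main result.

**Theorem 5:** Let $x_0,x_1$ be arbitrary complex measures, and let
$$\Delta=\delta(x_0)+\delta(x_1)+\|A(x_1-x_0)\|_* .$$
Then
$$T_1(|x_0|,|x_1|)\le C\Big(\sqrt{M\Delta}+\frac MN\Big). \tag{10}$$
Moreover, if $1\le m\le N/2$, then every trigonometric polynomial $\varphi$ of degree at most $m$ satisfies
$$\Big|\int\varphi\,d|x_1|-\int\varphi\,d|x_0|\Big|\le C\log(2m)\,M\Big(\frac\Delta M\Big)^{\frac12-\frac{m-1}n}\|\varphi\|_\infty . \tag{11}$$

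*Proof:* By the triangle inequality, $|\hat\sigma(0)|\le\Delta\le M$. If $\Delta=0$, we run the argument with a small positive number in its place and pass to the limit.

Let $q$ be a dual polynomial for $x_0$, and choose $\xi$ with $\|\xi\|_1=\|A(x_1-x_0)\|_*$. Then
$$\operatorname{Re}\int q\,dx_1\ge\|Ax_0\|_*-\|\xi\|_1\ge\|Ax_1\|_*-2\|\xi\|_1,$$
so $\gamma\le2\Delta$. Integrating (9) over the circle $|\zeta|=r$ gives
$$\|F_r\|_1\le C\log\frac2{1-r}\,\Big(\sqrt{M\Delta}+r^{n/2}M\Big).$$
Take $r=\min\{e^{-1/m},(\Delta/M)^{1/n}\}$. Then $1-r\ge1/(2m)$, $r^{n/2}M\le\sqrt{M\Delta}$, and $r^{1-m}\le e\,(M/\Delta)^{(m-1)/n}$. Lemma 4 now gives (11).

To prove (10), put $\Delta'=\max\{\Delta,M/n^2\}$. For $1\le m\le n/8$,
$$(M/\Delta')^{(m-1)/n}\le n^{2m/n}=(n/m)^{2m/n}m^{2m/n}\le e^{2/e}m^{1/4}.$$
Thus (11) yields $|\hat\sigma(\pm m)|\le Cm^{1/4}\log(2m)\sqrt{M\Delta'}$. The rest is the usual smoothing argument (see [19] and its references). Let $\psi$ be admissible in (7) with $\beta=1$, and put $\varphi=J_{n/8}\psi$. Then $\sum m^2|\hat\varphi(m)|^2\le1$. By (8) and the Cauchy–Schwarz inequality,
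$$\int\psi\,d\sigma\le\frac{CM}N+\Delta+C\sqrt{M\Delta'}\Big(\sum_{m\ge1}\frac{\log^2(2m)}{m^{3/2}}\Big)^{1/2},$$
which implies (10). ∎

For $m$ proportional to $N$, inequality (11) controls the magnitudes in total variation after smoothing at the resolution $1/N$. It has no error floor.

**Corollary 6:**

a) Suppose that every point of $\mathbb T$ lies within distance $h$ of $\Omega$. Then any two $\Omega$-minimal measures satisfy
$$T_1(|x_0|,|x_1|)\le C\Big(\sqrt{M\|A(x_1-x_0)\|_*}+\frac MN+MNh\Big). \tag{12}$$

b) Whenever (3) holds,
$$T_1(|x_{\rm est}|,|x_{\rm true}|)\le C\Big(\sqrt{\|x_{\rm true}\|_1\big(\delta(x_{\rm true})+\sqrt N\epsilon\big)}+\frac{\|x_{\rm true}\|_1}N\Big). \tag{13}$$

*Proof:* a) We compare the grid with the circle, in the spirit of [2]. If $x\neq0$ is $\Omega$-minimal, duality gives $q\in\mathcal P_n$ with $|q|\le1$ on $\Omega$ and $\operatorname{Re}\int q\,dx=\|x\|_1$. For a suitable real $\alpha$, the function $\operatorname{Re}(e^{i\alpha-in\theta/2}q)$ has maximum $\|q\|_\infty$. By Bernstein's inequality, its second derivative is bounded by $n^2\|q\|_\infty/4$. Evaluating it at the point of $\Omega$ nearest to the maximum gives $(1-n^2h^2/8)\|q\|_\infty\le1$. By (4), $\delta(x)\le n^2h^2\|x\|_1/8$, and (10) applies.

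b) By (3) and (5), $\|A(x_{\rm est}-x_{\rm true})\|_*\le2\sqrt N\epsilon$ and $\delta(x_{\rm est})\le\delta(x_{\rm true})+2\sqrt N\epsilon$. Apply (10). ∎

For basis pursuit, and for the penalized LASSO with a fixed parameter, the map $y\mapsto Ax_{\rm est}$ is non-expansive in $\ell_2$. Hence (12) and (5) bound the effect of any change in the data.

Part b) has a converse. For noiseless basis pursuit on $\mathbb T$, the error is at least the difference of the masses, which is $\delta(x_{\rm true})$. Thus, up to the term $1/N$, the whole magnitude is recovered accurately if and only if its total mass is.

### B. Sharpness

**Proposition 7:**

a) For every $N$ there are minimal measures of unit norm with the same samples and $T_1(|x_0|,|x_1|)\ge\pi/(2N)$.

b) For $m=\lfloor N/2\rfloor+1$ there are minimal measures of unit norm with the same samples and $\hat\sigma(m)=1$.

c) For $0<t\le1/2$ and all sufficiently large $N$, there are minimal measures with $M\le8$, $\|A(x_1-x_0)\|_*\le8t^2$ and $T_1(|x_0|,|x_1|)\ge t/2$.

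d) Let $n\ge4$ be even, and let $\Omega$ be a uniform grid of $K=Rn$ points, where $R\ge2$ is an integer. There are $\Omega$-minimal measures of unit norm with the same samples and $T_1(|x_0|,|x_1|)\ge\sin(\pi/(2R))$.

*Proof:* See the Appendix. ∎

Hence no term of (12) can be improved in order, and the range of $m$ in (11) is exact. The term $1/N$ is the familiar uncertainty of a spectrum with finitely many known covariances [20].

Part d) is less expected. At a fixed oversampling ratio, two exact solutions of the same basis pursuit problem can differ by an amount that does not decrease with $N$. To match the worst case accuracy of the gridless method, a uniform grid needs on the order of $N^2$ points.

## VI. ERROR BOUNDS FOR SPECTRAL LINES WITHOUT SEPARATION

For sparse signals we can remove both the factor $\sqrt N$ and the floor $1/N$ from (13), and use the finer distance $T_N$. The tool is an extension of the construction in Section III, which localizes any dual polynomial.

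**Lemma 8:** Let $\Lambda\subset\mathbb T$ have $L$ points, let $q\in\mathcal P_n$ with $\|q\|_\infty\le1$, and let $t\ge1$. Then there is $g\in\mathcal P_n$ with $\|g\|_\infty\le1$ such that
$$\max_\Lambda|g-q|\le\frac Ct,\qquad\|g\|_2^2\le\frac{CLt^3}N,\qquad|g(\theta)|\le\frac Ct+\frac{CLt^3}{N\operatorname{dist}(\theta,\Lambda)}.$$

*Proof:* See the Appendix. ∎

In the rest of this section, $x_{\rm true}$ consists of $L$ lines with arbitrary frequencies $\Lambda$ and arbitrary complex amplitudes. By scaling we assume that $\|x_{\rm true}\|_1=1$.

**Theorem 9:** If $N>16L$ and (3) holds, then
$$\tilde T(|x_{\rm est}|,|x_{\rm true}|)\le T_N(|x_{\rm est}|,|x_{\rm true}|)\le CL\,\big(\delta(x_{\rm true})+\epsilon\big)^{\frac1{20(L+1)}}. \tag{14}$$

*Proof:* See the Appendix. ∎

In particular, every signal that gridless basis pursuit recovers exactly has its magnitude recovered robustly, with a modulus that depends only on $L$. In contrast, the bounds of [1] contain the term $\mu_\Lambda\|x_{\rm true}\|_1$, which remains as $\epsilon\to0$.

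We have not optimized the number $20$, but under (3) the exponent must be of order $1/L$. To see this, let $0<s\le1$ and split $2^{1-2L}\sum_{j=0}^{2L}\binom{2L}je(js/N)$ into its odd terms, $x_{\rm true}$, and its even terms, $x_{\rm est}$. Both are probability measures and hence minimal. They satisfy (3) with $\epsilon=(s/2)^{2L}$, and $T_N\ge s=2\epsilon^{1/(2L)}$.

When the excess is large, the magnitudes cannot be recovered. Even then, little mass appears far from the true lines.

**Proposition 10:** Let $x_{\rm est}$ solve (2) with $\Omega=\mathbb T$ and $\|w\|_2\le\epsilon$. Then, for an absolute constant $C_0$ and all $t\ge1$,
$$|x_{\rm est}|\big(\{\theta:\operatorname{dist}(\theta,\Lambda)\ge C_0Lt^3/N\}\big)\le C\big(t^{-1}+\sqrt L\,t^{3/2}\epsilon\big).$$

*Proof:* Apply Lemma 8 to a dual polynomial $q$ for $x_{\rm true}$. A minimal measure with samples $Ax_{\rm true}$ is feasible for (2). Together with (3) and (5), this gives
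$$\|x_{\rm est}\|_1\le\operatorname{Re}\int q\,dx_{\rm true}\le\int|g|\,d|x_{\rm est}|+C\big(t^{-1}+\sqrt L\,t^{3/2}\epsilon\big).$$
If $t$ and $C_0$ exceed a suitable absolute constant, then $|g|\le1/2$ on the set in question, and the claim follows. For smaller $t$ it is trivial. ∎

## VII. CONSISTENCY FOR STATIONARY PROCESSES

Since Theorem 5 does not involve sparsity, it can also identify what basis pursuit estimates when the spectrum is continuous.

**Theorem 11:** There are numbers $b_N$, with $c\sqrt N\le b_N\le\sqrt N$, for which the following holds. Let $(Y_k)$ be a centered, circularly symmetric, stationary Gaussian sequence with
$$\mathbb E\,Y_{k+j}\overline{Y_k}=\int z^jf(\theta)\,\frac{d\theta}{2\pi},\qquad f\in L^1 .$$
Let $x_N$ be any measure of least norm with $\int z^kdx_N=Y_k$ for $0\le k<N$. Then, almost surely,
$$|x_N|/b_N\to\sqrt f\qquad\text{weak* as }N\to\infty .$$

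*Proof:* See the Appendix. ∎

Thus, from a single record and with no tuning parameter, basis pursuit is a weak\* consistent estimator of the amplitude spectrum $\sqrt f$. Two remarks on the scope of Theorem 5 follow.

**Remark 12:** Theorem 5 holds with the same constant for $d$ snapshots, that is, for $\mathbb C^d$-valued measures with the Euclidean magnitude. In the proof of Lemma 3, $q$ becomes vector valued, $p$ remains scalar, and $\mathbb R^4$ is replaced by $\mathbb R^{2d+2}$. No estimate depends on $d$.

**Remark 13:** The theorem is not a general property of $\ell_1$ minimization, and it already fails for two frequency variables. The probability measures $1\pm\cos(\theta_1-\theta_2)$ are minimal and have the same samples on $\{0,\dots,n\}^2$ for every $n$.

## VIII. CONCLUSION

For consecutive samples in one dimension, the robustness in transportation distance that was found in [1] for separated lines holds for all signals. We have determined the worst case order of its dependence on the perturbation, the number of samples and the grid. The best exponents in (11) for $m>1$, and in (14), remain open.

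## IX. APPENDIX

### A. Proof of Lemma 3 (Main Lemma)

Take $\theta\in[0,2\pi)$ and let $\mathcal T=e^{-in\theta/2}\mathcal P_n$. This space is closed under complex conjugation. A dot denotes the bilinear product $u\cdot v=\sum u_kv_k$.

*Step 1: a curve on the sphere.* By the Fejér–Riesz theorem there is $p\in\mathcal P_n$ with $|q|^2+|p|^2=1$ on the circle. Write $dx_j=s_j\,d|x_j|$ with $|s_j|=1$, and put
$$\tilde s_j=e^{in\theta/2}s_j,\qquad\tilde q=e^{-in\theta/2}q,\qquad\tilde p=e^{-in\theta/2}p .$$
Define unit vectors in $\mathbb R^4$ by
$$u_j=(\operatorname{Re}\tilde s_j,\operatorname{Im}\tilde s_j,0,0),\qquad v=(\operatorname{Re}\tilde q,-\operatorname{Im}\tilde q,\operatorname{Re}\tilde p,\operatorname{Im}\tilde p).$$
Since $u_j\cdot v=\operatorname{Re}(qs_j)$, we have $\sum_j\int|u_j-v|^2d|x_j|=2\gamma$. (This is the usual Bregman distance computation, cf. [21].) By the Cauchy–Schwarz inequality, the measure $\nu=\sum_j|u_j-v|\,|x_j|$ has mass at most $\sqrt{2\gamma M}$.

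The entries of $v$ lie in $\mathcal T$, so $V(z)=e^{in\theta/2}v(\theta)$ belongs to $\mathcal P_n^4$. On the circle, $|V|=1$ and $V\cdot V=z^n$. Therefore
$$|V(\zeta)|\le1,\qquad V(\zeta)\cdot V(\zeta)=\zeta^n .$$

*Step 2: a matrix that almost annihilates $V(\zeta)$.* Multiply $V(\zeta)$ by a unimodular number so that its bilinear square becomes $|\zeta|^n$. Its real and imaginary parts are then orthogonal. It thus takes the form $\alpha\omega_1+i\beta\omega_2$, where $\omega_1,\omega_2\in\mathbb R^4$ are orthonormal, $\alpha\ge\beta\ge0$, and $\alpha^2-\beta^2=|\zeta|^n$. Let
$$X=I+i(\omega_1\omega_2^T-\omega_2\omega_1^T).$$
Then $X(\alpha\omega_1+i\beta\omega_2)=(\alpha-\beta)(\omega_1-i\omega_2)$ and $(\alpha-\beta)^2\le\alpha^2-\beta^2$. Since $X-I$ is skew-symmetric, we obtain
$$\|X\|\le2,\qquad v\cdot Xv=1,\qquad|XV(\zeta)|\le\sqrt2\,|\zeta|^{n/2}.$$
Now define
$$G(\theta)=e^{-in\theta/2}\,X\,\frac{V(z)-V(\zeta)}{z-\zeta}\in\mathcal T^4 .$$
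The three relations give
$$|G|\le\frac4{|z-\zeta|},\qquad\Big|v\cdot G-\frac1{z-\zeta}\Big|\le\frac{\sqrt2\,|\zeta|^{n/2}}{|z-\zeta|}. \tag{15}$$

*Step 3: reduction to the samples.* Define $g_1,g_2\in\mathcal T$ by $g_1=(G_1-iG_2)/2$ and $\bar g_2=(G_1+iG_2)/2$. Then $|g_1|+|g_2|\le|G|$ and $u_j\cdot G=g_1\tilde s_j+\overline{g_2\tilde s_j}$. Hence
$$\int u_j\cdot G\,d|x_j|=\int e^{in\theta/2}g_1\,dx_j+\overline{\int e^{in\theta/2}g_2\,dx_j}.$$
Both integrands on the right lie in $\mathcal P_n$. When we subtract the case $j=0$ from the case $j=1$, we may therefore replace $x_1-x_0$ by $\xi$. This gives
$$\Big|\int u_1\cdot G\,d|x_1|-\int u_0\cdot G\,d|x_0|\Big|\le\int|G|\,d|\xi| .$$
Replacing $u_0$ and $u_1$ by $v$ costs at most $\int|G|\,d\nu$. Thus $|\int v\cdot G\,d\sigma|\le\int|G|\,(d\nu+d|\xi|)$, and (9) follows from (15). ∎

### B. Proof of Lemma 4

Let $P_r$ be the Poisson kernel. Since $\sigma$ is real and $F(\zeta)=\sum_{k\ge1}\hat\sigma(k)\zeta^{k-1}$, we have $P_r*\sigma=\hat\sigma(0)+2\operatorname{Re}(rzF_r)$. With $\psi=\sum_{0<|k|\le m}r^{-|k|}\hat\varphi(k)z^k$, it follows that
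$$\int\varphi\,d\sigma=\hat\varphi(0)\hat\sigma(0)+\int\psi\cdot2\operatorname{Re}(rzF_r)\,\frac{d\theta}{2\pi}.$$
For $|k|\le m$ we have $r^{m-|k|}=r^{m+k}+r^{m-k}-r^{m+|k|}$. The three multipliers on the right act as convolution with $z^{-m}P_r$, $z^mP_r$ and $r^mP_r$, so each is a contraction in $L^1$ and in $L^\infty$. In either norm,
$$\|\psi\|\le3r^{-m}\|\varphi-\hat\varphi(0)\|\le6r^{-m}\|\varphi\| .$$
Hölder's inequality completes the proof. ∎

### C. Proof of Proposition 7

If $\rho\ge0$ and $0\le k\le n$, then $z^{-k}\rho$ is minimal, with dual polynomial $z^k$.

a) Compare the constant density $1$ with the uniform probability measure on $2\pi\mathbb Z/N$. In (7), take the distance to $2\pi\mathbb Z/N$ minus $\pi/(2N)$.

b) Take $z^{-\lfloor n/2\rfloor}(1\pm\cos m\theta)$.

c) Let $r=1-t$ and $B=(r-z)/(1-rz)$, and put
$$x_0=\frac2r(1-\cos\theta),\qquad x=\bar B\,\Big(\frac{|1-rz|^2}r+2t\Big).$$
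We have
$$\bar B\,\frac{|1-rz|^2}r=-\frac1{rz}+2-rz,\qquad\bar B=r-(1-r^2)\sum_{k\ge1}r^{k-1}z^{-k}.$$
Hence $x_0-x$ has the same samples as $2t(1-r^2)r^{-1}P_r$, whose norm is at most $8t^2$. Both $x_0$ and $x$ have norm at most $4$. Since $|B|=1$ on the circle,
$$\int\cos\theta\,d(|x|-|x_0|)=\frac1r-1\ge t .$$
The Taylor polynomials of $B$ converge uniformly on the circle, so $\delta(x)\to0$ as $N\to\infty$. Let $x_1$ be minimal with $Ax_1=Ax$. By (11) with $m=1$, $\int\cos\theta\,d(|x_1|-|x|)\to0$, and the claim follows.

d) Put $d=n/2$ and $h=\pi/K$. After a rotation, $\Omega$ consists of the odd multiples of $h$. Let $\theta_j=2\pi j/n$ and $\alpha=(d-1)h$, and define
$$x_\pm=\frac{z^{-d}}{2n}\sum_{j=0}^{n-1}(-1)^j\Big[\big(1\pm\sin(\theta_j+\alpha)\big)e(\theta_j-h)+\big(1\mp\sin(\theta_j-\alpha)\big)e(\theta_j+h)\Big].$$
These measures are supported on $\Omega$ and have unit norm. The polynomial $q=z^d\cos(d\theta)/\cos(dh)$ satisfies $|q|\le1$ on $\Omega$ and $\int q\,dx_\pm=1$, so both are $\Omega$-minimal.

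Their samples agree if, for all $|k|\le d$,
$$\sum_j(-1)^je^{ik\theta_j}\big[\sin(\theta_j+\alpha)e^{-ikh}-\sin(\theta_j-\alpha)e^{ikh}\big]=0 .$$
By orthogonality, only $k=\pm(d-1)$ can contribute, and there the two terms cancel by the choice of $\alpha$. Finally, the product formulas for sine and cosine give
$$\int\cos\theta\,d(|x_+|-|x_-|)=\sin(\alpha+h)=\sin\frac\pi{2R}.\qquad∎$$

### D. Proof of Lemma 8

If $t^2>n/2$, take $g=q$. Otherwise put $\eta=t^2/n$ and $m=\lceil n/t\rceil$, and define
$$\Phi(z)=t\eta\sum_{\lambda\in\Lambda}\frac{e^{i\lambda}+(1-\eta)z}{e^{i\lambda}-(1-\eta)z},\qquad H=\frac\Phi{1+\Phi}.$$
In the disc $|z|<1/(1-\eta)$ we have $\operatorname{Re}\Phi\ge0$. Hence $|H|\le\min\{1,|\Phi|\}$ and $|H|^2\le\operatorname{Re}H$ there. Also $\operatorname{Re}\Phi\ge t$ on $\Lambda$. On the unit circle this gives
$$|H'|\le\frac1\eta,\qquad\max_\Lambda|1-H|\le\frac1t,\qquad\|H\|_2^2\le H(0)\le Lt\eta,\qquad|H|\le\frac{CLt\eta}{\operatorname{dist}(\theta,\Lambda)}.$$
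Let $\chi=J_mH\in\mathcal P_m$. Then $|\chi|\le1$, $\|\chi\|_2\le\|H\|_2$, and $\|\chi-H\|_\infty\le C/(\eta m)\le C/t$.

The polynomials in (6) satisfy $|q_+|+|q_-|\le\|q\|_\infty$ on the circle. This is a classical refinement of Bernstein's inequality [22]. Define
$$Q_+=\sum_k\frac{\max\{k-m,0\}}n\,q_kz^k,\qquad Q_-=\sum_k\frac{\max\{n-k-m,0\}}n\,q_kz^k .$$
Then $q_+-Q_+$ is $m/n$ times the difference between $q$ and one of its Fejér means, so $\|q_+-Q_+\|_\infty\le2m/n\le4/t$. Reversing the order of the coefficients gives the same bound for $q_--Q_-$. Set
$$g=\frac{\chi Q_-+\bar\chi Q_+}{1+8/t}.$$
Since $Q_-$ has degree at most $n-m$ and $Q_+$ is divisible by $z^m$, we have $g\in\mathcal P_n$. Moreover $|g|\le|\chi|$ everywhere, and $|1-\chi|\le C/t$ on $\Lambda$. The stated bounds follow. ∎

### E. Proof of Theorem 9

Write $x_0=x_{\rm true}$, $x_1=x_{\rm est}$, $\Lambda=\{\lambda_1,\dots,\lambda_L\}$, and $\kappa=\delta(x_0)+\epsilon$. Since $T_N\le2$ and $\epsilon$ may be increased, it suffices to treat $0<\kappa\le1$. Put $\tau=\kappa^{1/10}$.

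*Step 1: localized test functions.* Apply Lemma 8 to a dual polynomial for $x_0$, with $t=\kappa^{-2/5}$. By (3) and (5), for $j=0,1$,
$$1-\operatorname{Re}\int g\,dx_j\le\delta(x_0)+C/t+C\sqrt L\,t^{3/2}\epsilon\le C\sqrt L\,\kappa^{2/5}.$$
Hence both $|\hat\sigma(0)|$ and the number $\gamma$ associated with $g$ are at most $C\sqrt L\kappa^{2/5}$.

Let $r=\min\{e^{-1/n},\kappa^{2/(5n)}\}$. Then $1-r\ge1/(2n)$, $r^{n/2}\le\kappa^{1/5}$, and $r^{-n/4}\le C/\tau$. In Lemma 3, take for $\xi$ the function described before (5), so that $\|\xi\|_2\le2\sqrt N\epsilon$. For $|\zeta|=r$,
$$\int\frac{d|\xi|}{|z-\zeta|}\le\frac{\|\xi\|_2}{\sqrt{1-r^2}}\le CN\epsilon .$$
Thus (9) gives $\|F_r\|_\infty\le CN\sqrt L\,\tau^2$. By Lemma 4,
$$\Big|\int\varphi\,d\sigma\Big|\le C\sqrt L\,\tau N\|\varphi\|_1\qquad\text{whenever }\deg\varphi\le n/4. \tag{16}$$

The remaining steps adapt an argument known for non-negative measures, which combines a squared annihilating polynomial with Newton interpolation (cf. [10], [23]).

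*Step 2: an annihilating polynomial.* Let $\ell=\lfloor n/(8L)\rfloor\ge2$, so that $N\le12L\ell$. Define
$$k(\theta)=\Big(\frac1\ell\sum_{j=0}^{\ell-1}e^{ij\theta}\Big)^2,\qquad k_j(\theta)=k(\theta-\lambda_j),\qquad B_j=\prod_{i\le j}(1-k_i),\qquad B_0=1.$$
The polynomials $B_L$ and $k_jB_{j-1}$ have degree at most $n/4$. Also $|B_j|\le2^j$, $\|k_j\|_1=1/\ell$, and $1-B_L=\sum_jk_jB_{j-1}$. Hence $\|1-|B_L|^2\|_1\le2\cdot4^L/\ell$. Since $B_L$ vanishes on $\Lambda$, (16) and the bound on $\hat\sigma(0)$ give
$$\Big|\int k_jB_{j-1}\,d\sigma\Big|\le C^L\tau,\qquad\int|B_L|^2d|x_1|=\int|B_L|^2d\sigma\le C^L\tau. \tag{17}$$

We also need the following bound for complex $\theta$, valid for some absolute $c_0\in(0,1)$:
$$|1-k(\theta)|\ge c_0\min\{1,\ell|\theta|\}\qquad\text{if }|\operatorname{Re}\theta|\le\pi,\ |\operatorname{Im}\theta|\le c_0/\ell. \tag{18}$$
Indeed, $|k^{(j)}|\le C\ell^j$ for $j\le2$ and $|\operatorname{Im}\theta|\le1/\ell$. Since $k(0)=1$ and $k'(0)=i(\ell-1)$, Taylor's formula proves (18) in a disc $|\theta|\le c_1/\ell$. On the real axis $|k|$ is the normalized Fejér kernel, so $|k|\le1-c_2$ for $c_1/(2\ell)\le|\theta|\le\pi$. If $c_0$ is small, the bound on $k'$ then gives $|k|\le1-c_2/2$ in the rest of the region.

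*Step 3: interpolation.* Let $\psi$ be admissible in (7) with $\beta=N$, and let $0<u\le c_0$. The polynomial $\psi_0=J_{\ell/u}\psi$ satisfies $\|\psi-\psi_0\|_\infty\le CLu$, and $|\psi_0|\le e$ in the strip $|\operatorname{Im}\theta|\le u/\ell$. Define recursively
$$\psi_j=\frac{\psi_{j-1}-\psi_{j-1}(\lambda_j)k_j}{1-k_j}.$$
By (18), the only zero of the denominator in the strip, modulo $2\pi$, is a simple zero at $\lambda_j$. So each $\psi_j$ is periodic and holomorphic in the strip. On the boundary lines $|1-k_j|\ge c_0u$, and the maximum principle gives $|\psi_j|\le e\,(C/u)^j$. Moreover,
$$\psi_0=\sum_{j=1}^L\psi_{j-1}(\lambda_j)\,k_jB_{j-1}+\psi_LB_L .$$
Integrate this against $\sigma$, and use (17) together with the Cauchy–Schwarz inequality for the last term. We obtain
$$T_N(|x_0|,|x_1|)\le CLu+(C_1/u)^L\sqrt\tau$$
with an absolute constant $C_1$. The choice $u=C_1\tau^{1/(2L+2)}$ gives (14). If this value exceeds $c_0$, then (14) follows from $T_N\le2$. ∎

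### F. Proof of Theorem 11

We use Gaussian concentration [24]. A 1-Lipschitz function of a standard Gaussian vector deviates by more than $s$ from its mean, or from its median, with probability at most $2e^{-cs^2}$.

Let $(w_k)_{k\in\mathbb Z}$ be standard complex white noise. The least norm of a measure with moments $w_0,\dots,w_n$ is
$$S_N=\max\Big\{\operatorname{Re}\sum_kq_kw_k:\ q\in\mathcal P_n,\ \|q\|_\infty\le1\Big\}.$$
Put $b_N=\mathbb ES_N$. Since $\|q\|_2\le1$, the function $S_N$ is 1-Lipschitz and $b_N\le\sqrt N$. By the Borel–Cantelli lemma, almost surely
$$S_N=b_N+O(\sqrt{\log N}). \tag{19}$$
For the lower bound on $b_N$, let $x$ have the given moments and put $l=\lfloor n/2\rfloor$. Then $\sum_{|j|\le l}(1-\frac{|j|}{l+1})w_{l+j}z^{-j}$ is a Fejér mean of $z^lx$, so its $L^1$ norm is at most $\|x\|_1$. Taking expectations gives $b_N\ge c\sqrt N$.

*Step 1: one more sample costs little.* We claim that
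$$0\le b_{N+1}-b_N\le C\sqrt{\log N}. \tag{20}$$
The first inequality is clear. Let $\beta=N^{-1/2}$. For $|\alpha|\le1$, let $S(\alpha)$ be the maximum that defines $S_{N+1}$, restricted by $|q_N-\alpha|\le\beta$. Each $S(\alpha)$ is 1-Lipschitz, and $S_{N+1}$ is the maximum of $O(N)$ of them. Hence $b_{N+1}\le\mathbb ES(\alpha)+C\sqrt{\log N}$ for some fixed $\alpha$.

By symmetry, $\mathbb ES(\alpha)=\mathbb ES(-\alpha)$. The average of the maximizers for $\alpha$ and $-\alpha$ has $|q_N|\le\beta$. Deleting this coefficient shows that
$$\tfrac12\big(S(\alpha)+S(-\alpha)\big)\le(1+\beta)S_N+\beta|w_N| .$$
Taking expectations proves (20).

*Step 2: white noise.* Fix $m\ge1$ and let $N\ge4m$. By (11), the covariance $R(w)=\int z^md|x|$ is the same for all minimal measures $x$ with moments $w=(w_0,\dots,w_n)$, and
$$|R(w)-R(w')|\le C\log(2m)\,(\|w\|_2+\|w'\|_2)^{3/4}\,\|w-w'\|_2^{1/4}.$$
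Rotating $x$ by $\pi/m$ changes the sign of $R$ and preserves the law of $w$. So each of the four closed sets $\{\operatorname{Re}(i^jR)\le0\}$, $0\le j\le3$, has probability at least $1/2$. By concentration and the Borel–Cantelli lemma, almost surely $w$ is within $O(\sqrt{\log N})$ of each of them. Since $\|w\|_2=O(\sqrt N)$, we get
$$R(w)=O\big(N^{3/8}(\log N)^{1/8}\big)=o(b_N).$$
This holds for every $m\ge1$. Together with (19), it proves the theorem for $f=1$.

*Step 3: general densities.* For $g\in L^2$ put $Y^g_k=\sum_j\hat g(j)w_{k+j}$. The sequence $Y^{\sqrt f}$ has the same law as $Y$, so we may assume that they are equal. Let $g\ge0$ be a Fejér mean of $\sqrt f$, of degree $d$. Let $\xi_N$ have least norm among the measures with $\int z^kd\xi_N=w_k$ for $-d\le k\le n+d$. By Step 2 and (19), applied also to this longer window, and by (20), almost surely
$$|\xi_N|/b_N\to1\ \text{ weak*},\qquad\delta(\xi_N)=\|\xi_N\|_1-S_N=O(\sqrt{\log N}).$$

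The measure $g\xi_N$ has moments $Y^g_0,\dots,Y^g_n$. If $q\in\mathcal P_n$ is a dual polynomial for $\xi_N$, then $|\xi_N|-\operatorname{Re}(q\xi_N)$ is a non-negative measure of mass $\delta(\xi_N)$. Integrating $g$ against it shows that $\delta(g\xi_N)\le\|g\|_\infty\delta(\xi_N)$.

Now apply (10) to $x_N$ and $g\xi_N$. By (5) and the ergodic theorem, almost surely
$$\limsup_N\frac M{\sqrt N}\le2\|\sqrt f\|_2,\qquad\limsup_N\frac\Delta{\sqrt N}\le\|\sqrt f-g\|_2 .$$
Since $|g\xi_N|/b_N\to g$ weak\*, it follows that
$$\limsup_NT_1\big(|x_N|/b_N,\sqrt f\big)\le C\big(\|\sqrt f\|_2\,\|\sqrt f-g\|_2\big)^{1/2}+\|\sqrt f-g\|_1 .$$
Almost surely this holds for all the countably many Fejér means $g$ at once. Letting $d\to\infty$ completes the proof. ∎
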